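# Outlier Singular Values and the Limits of Algorithmic Depth Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Wang and Lee showed that logarithmic-depth networks efficiently learn deep quadratic functions on $\{\pm1\}^d$, while smooth constant-depth networks with small spectral norms cannot approximate them. We determine how large the norms may become when only some singular values are large. The threshold is $d^{\Theta(\log d)}$.

Specifically, if each weight matrix has at most $d^\rho$ outlier singular values, of size at most $d^{c\log d}$, then the squared error is at least $1-2\rho-\varepsilon$. If the outliers lie in one layer and $\rho\le1/3$, the optimal squared error is $1-\rho\pm\varepsilon$. Conversely, two hidden layers with a single outlier of size $d^{O(\log d)}$ uniformly approximate every unit-norm function with polynomially many Fourier terms.

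## 1 Introduction

Ren, Wang and Lee [RWL26] recently gave the first algorithmic separation between constant and logarithmic depth. Their targets are the *deep quadratic functions*. Let $d=2^{L_*}$. For $k\in[L_*]$, let $\mathcal P_k$ be a partition of $[d]$ into $n_k=d/2^k$ blocks of size $2^k$, with $\mathcal P_k$ refining $\mathcal P_{k+1}$. The associated function is
$$
f_*=L_*^{-1/2}\sum_{k=1}^{L_*}G_k,\qquad G_k=n_k^{-1/2}\sum_{S\in\mathcal P_k}\chi_S,\qquad \chi_S(x)=\prod_{u\in S}x_u .
$$
The *levels* $G_k$ are orthonormal, so the zero function has squared error $1$. They prove that a network of depth $O(\log d)$ learns $f_*$ in polynomial time. They also prove that smooth constant-depth networks incur constant error, provided that every singular value of every weight matrix is at most a small power of $d$.

Some restriction on the weights is necessary, because $f_*$ is a combination of $d-1$ parities and one hidden layer represents it. But this restriction is violated by a single large singular value. Trained weight matrices often consist of a bulk together with a few outliers [MM21], and one gradient step can already create an outlier [BES+22].

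One outlier also defeats the existing proof, which approximates the network by a low-degree polynomial. Indeed, the neuron $\cos(\frac\pi2\sum_u(1-x_u))$ computes the full parity with a weight vector of norm $\frac\pi2\sqrt d$. We show that the separation nevertheless survives outliers of superpolynomial size, and we locate the size at which it ends.

**Theorem 1.1** (Informal version of Theorems 2.1, 3.1 and 4.1). *Consider smooth networks of constant depth and polynomial width. Call a singular value an outlier if it exceeds $d^c$, where $c=c(\varepsilon)>0$ is small.*

- **(Lower bound.)** *With $d^\rho$ outliers per layer, each at most $d^{c\log d}$, the squared error on every deep quadratic function is at least $1-2\rho-\varepsilon$.*
- **(Exact error.)** *If these outliers lie in one layer and $\rho\le1/3$, the best squared error is $1-\rho\pm\varepsilon$.*
- **(Collapse.)** *With one outlier of size $d^{O(\log d)}$, two hidden layers achieve uniform error $1/d$.*

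### 1.1 Our contributions

**Multiparty protocols and lower bound.** We replace polynomial degree by communication complexity in the number-on-forehead model.

**Lemma 1.1** (Informal version of Lemma B.3). *After a suitable random splitting of the input among a small multiple of $\log d$ players, a network as in the lower bound can be evaluated with $d^{\rho+\varepsilon}$ bits of communication.*

The network may have far more neurons than the protocol has bits. We pair this simulation with a correlation bound (Lemma 2.2): a bounded output of a $K$-party protocol with $b$ bits has correlation $O(3^Kb/\sqrt n)$ with a normalized sum of $n$ disjoint parities.

**Modulus amplification and upper bound.** A parity agrees modulo $2^D$ with an integer-valued polynomial of degree less than $D$. A layer with tiny weights supplies such polynomials for $D=O(\log d)$, and a rank-one layer performs the reduction modulo $2^D$. This works for all sparse targets. In particular, no other hierarchical staircase function of [RWL26] with polynomially many terms can give a larger threshold.

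### 1.2 Related work

**Depth separation and lower bounds.** Approximation separations go back to [ES16, Tel16]. Recent results for ReLU networks include an $L^2$ depth hierarchy under a specially constructed distribution [Saf26] and separations with Boolean inputs [KM26]. The closest work is [RWL26], which treats the case of no outliers. We use its bound on discrete Jacobians. Size lower bounds for networks have been derived from two-party communication [VRPS21], and from random restrictions combined with Taylor expansion [LRWW26]. Those bounds limit the number of gates or wires, whereas we allow any polynomial width.

**Multiparty communication and modular arithmetic.** Our strategy follows Razborov and Wigderson [RW93], who obtained $n^{\Omega(\log n)}$ circuit lower bounds by combining random restrictions with the protocols of [HG91]. The correlation bound adapts the Cauchy–Schwarz method of [BNS92], and a related induction for $\mathbb F_2$-polynomials appears in [CHHL19]. For two parties, the analogous bound is in [GRT21] and was sharpened from $b$ to $\sqrt b$ in [GSTW23]. Exact majorities of parities were studied in [ACFN12]. Our one-layer bound uses a counting argument in the style of [BGKL03]. The upper bound uses the modulus amplification idea of [Tod91, BT94].

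### 1.3 Notation and conventions

Logarithms are to base $2$. Inputs are uniform on $\{\pm1\}^d$, and $xy$ denotes the coordinatewise product. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $d$ is sufficiently large.

A *$K$-party protocol* is a deterministic blackboard protocol on inputs $y_1,\dots,y_K$ in which player $i$ sees every input except $y_i$. Its output is a function of the transcript.

### 1.4 Outline

Sections 2 and 3 state the lower and upper bounds and explain the ideas behind them. Section 4 combines them, and Section 5 lists what remains open. Complete proofs are in Appendices A–C.

## 2 Lower bound against networks with outliers

### 2.1 Setup and main result

We use the architecture of [RWL26]:
$$
x^{(1)}=x,\qquad x^{(l+1)}=\phi_l\big(W^{(l)}x^{(l)}\big)\quad(l\in[L]),\qquad f(x)=\langle a,x^{(L+1)}\rangle .
$$
The activations act coordinatewise and may differ between neurons, so they include the biases. Fix constants $L,C_0\ge1$, $c_\phi>0$ and $m_\phi\ge0$.

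**Definition 2.1.** The network is an *$(r,B,\Lambda)$-network* if the following hold.

1. All widths are at most $d^{C_0}$, and $\|a\|\le1$.
2. Each $W^{(l)}$ has norm at most $B$ and at most $r$ singular values above $\Lambda$. These are its *outliers*.
3. Each scalar activation $\phi$ satisfies $|\phi(0)|,\|\phi'\|_\infty,\|\phi''\|_\infty\le\Lambda$.
4. Each $\phi$ extends analytically to the strip $|\operatorname{Im}z|<c_\phi$, and $|\phi(z)|\le\Lambda(1+|\operatorname{Re}z|)^{m_\phi}$ when $|\operatorname{Im}z|\le c_\phi/2$.

The conditions on the activations are those of [RWL26, Assumption 2.1]. They cover tanh, sigmoid, softplus, GELU and cosine.

**Theorem 2.1** (Lower bound). *For every $\varepsilon\in(0,1)$ and $\rho\in[0,1/2)$ there is $c>0$ with the following property. Let $f$ be an $(r,B,\Lambda)$-network with*
$$r\le d^\rho,\qquad B\le d^{c\log d},\qquad \Lambda\le d^c,$$
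*and let $f_*$ be a deep quadratic function.*

*(a) We have $\|f-f_*\|_{L^2}^2\ge1-2\rho-\varepsilon$.*

*(b) If at most one layer has outliers and $\rho\le1/3$, then $\|f-f_*\|_{L^2}^2\ge1-\rho-\varepsilon$.*

**Remark.** By Weyl's inequality, the theorem covers weights $W_0+\Delta$ with $\|W_0\|=O(1)$ in two natural cases. One is that $\Delta$ has rank at most $d^\rho$ and any polynomial norm. The other is that $\|\Delta\|_F^2\le d^\rho$, with no condition on the rank.

The communication bound behind part (a) is the following.

**Lemma 2.2.** *Let $y_1,\dots,y_K$ be independent, and let $\xi_i=\xi_i(y_i)$ be uniform on $\{\pm1\}^n$. Put $Z_j=\epsilon_j\prod_i\xi_{ij}$ for fixed signs $\epsilon_j$. If $\Pi\in[-1,1]$ is the output of a $K$-party protocol with at most $b\ge1$ bits, then*
$$\Big|\mathbb E\Big[\Pi\sum_{j=1}^nZ_j\Big]\Big|\le 2e\,3^Kb .$$

### 2.2 Proof sketch

Write the input as $x=x^0y_1\cdots y_K$. Here $x^0$ is public, each $y_i$ flips a sparse random set of coordinates, and $K$ is a small multiple of $\log d$. Omitting some of the $y_i$ gives the $2^K$ corners of a box. Every corner except $x$ is known to some player. The players can therefore evaluate at $x$ any function whose $K$-fold mixed difference on the box is small.

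Consider a network without outliers. On a random box, a typical preactivation is close to a function of constantly many directions. Analyticity then makes the $K$-fold differences as small as $d^{-\Omega(K)}$. This precision survives amplification by $d^{c\log d}$. So the players can announce the $r$ projections on the outlier directions, treat their contribution as a bias, and move to the next layer.

The main difficulty is that this bias depends on the input, so it can select neurons for which the box is atypical. We show that the number of such *exceptional* neurons has an exponential tail. This permits a union bound over all earlier transcripts. The players evaluate the exceptional neurons separately and replace them by constants.

Lemma 2.2 then rules out every level with polynomially large blocks and $n_k\gg r^2$. For part (b), we use a larger box on which $G_k$ encodes $n_k$ independent signs. The outlier projections on the whole box can be described with about $r$ bits. This rules out every level with $n_k\gg r$ and $2^k\gg r$.

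## 3 Upper bounds for networks with outliers

### 3.1 Setup and main result

Both constructions use shifted cosines, which [RWL26] also use to compile their deep learner. These satisfy Definition 2.1 with $\Lambda=2$, $c_\phi=1$ and any $m_\phi\ge0$.

**Theorem 3.1** (Upper bounds).

*(a) For every deep quadratic function and integer $1\le r<d$, some $(r,3\sqrt d,2)$-network with one hidden layer has squared error at most $1-(\log r-1)/\log d$.*

*(b) Let $N\ge d$ be a power of two. Suppose that $f_*$ has at most $N$ nonzero Fourier coefficients and $\|f_*\|_{L^2}\le1$. Then some network $f$ with two hidden layers of width at most $N^4$ satisfies*
$$
\|f-f_*\|_{L^\infty}\le\frac1N,\qquad \|W^{(1)}\|_F\le1,\qquad \|a\|=1,\qquad \operatorname{rank}W^{(2)}\le1,\qquad \|W^{(2)}\|\le N^{O(\log N)} .
$$

**Remark.** Theorem 2.1 needs smoothness. One ReLU layer with polynomial width and weights represents any deep quadratic function. By homogeneity, all of its scale can be moved into a rank-one second layer of polynomial norm.

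### 3.2 Proof sketch

For (a), we spend one neuron on each parity in the top $\log r$ levels.

For (b), we round the coefficients so that $f_*\approx N^2\sin(2\pi 2^{-D}\sum_Sn_S\chi_S)$, with integers $n_S$ and $D=O(\log N)$. Only the residue of each $\chi_S$ modulo $2^D$ now matters. If $w$ counts the negative coordinates in $S$, then $\chi_S=(1-2)^w$, and the binomial expansion can be cut off after $D$ terms. The resulting polynomial in $w$ is well approximated by cosines of very low frequency.

## 4 The threshold theorem

**Theorem 4.1** (Threshold for depth separation). *Fix $L\ge2$, $C_0\ge4$, $c_\phi=m_\phi=1$ and $\rho\in[0,1/2)$. Let $1\le r\le d^\rho$, and let $f_*$ be a deep quadratic function. Let $B_*$ be the infimum of those $B$ for which some depth-$L$ $(r,B,5)$-network has squared error at most $(1-2\rho)/2$. Then*
$$B_*=d^{\Theta(\log d)}.$$

*Proof.* The lower bound is Theorem 2.1(a) with $\varepsilon=(1-2\rho)/4$. The upper bound is Theorem 3.1(b) with $N=d$, padded with identity layers. ∎

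By [RWL26, Theorem 4.1(b)], layerwise coordinate descent learns $f_*$ to any inverse-polynomial accuracy in polynomial time. The trained model compiles into a network of depth $\log d+3$ with $O(1)$ spectral norms. Their algorithmic separation therefore holds against all networks in Theorem 2.1. Its approximation lower bound fails once one singular value may reach $d^{C\log d}$, for a large constant $C$.

## 5 Conclusion

Deep quadratic functions stay hard for smooth shallow networks well beyond the range in which those networks have low degree. We determined the critical size of the outliers up to the constant in the exponent.

We determined the exact dependence on their number only for one layer and $\rho\le1/3$. In general, the optimal squared error lies between $1-2\rho-\varepsilon$ and $1-\rho+o(1)$. Replacing $b$ by $\sqrt b$ in Lemma 2.2, as is known for two parties [GSTW23], would close this gap. We also leave open whether Theorem 3.1(b) holds with tanh activations and polynomial width.

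## A Analytic and probabilistic tools

The first lemma is a form of the classical two-constants theorem.

**Lemma A.1.** *Let $\psi$ be holomorphic near the disc $|w|\le R$. Suppose that $|\psi|\le e^b$ on the disc, where $b\ge1$, and that $|\psi|\le1$ on $[-R,R]$. Then its $j$-th Taylor coefficient at $0$ has modulus at most $e(2b/R)^j$.*

*Proof.* On the upper half-disc, $\frac2\pi\arg\frac{R+w}{R-w}$ is harmonic, with boundary values $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arcsin(|w|/R)\le2|w|/R$. The maximum principle gives $\ln|\psi(w)|\le2b|w|/R$, and the same holds on the lower half-disc. Apply Cauchy's estimate at radius $R/(2b)$. ∎

**Lemma A.2** ([Sim83]). *Let $g$ be a function on $\{0,1\}^K$ such that each point has at most $s$ neighbors with a different value. Then $g$ depends on at most $s4^s$ coordinates.*

*Proof.* Let $E_i$ be the set of points where flipping coordinate $i$ changes $g$. If $\omega\in E_i$ and direction $j$ is insensitive at both $\omega$ and $\omega^{\oplus i}$, then $\omega^{\oplus j}\in E_i$. So $E_i$ induces a subgraph of minimum degree at least $K-2s$. A nonempty subgraph of the cube with minimum degree $\delta$ has at least $2^\delta$ vertices, by splitting along a coordinate and inducting. Finally, $\sum_i|E_i|\le s2^K$. ∎

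**Lemma A.3** ([BLM13, Theorem 6.7]). *Let $Y$ be a function of independent variables, and let $Y_u$ be its infimum over the $u$-th variable. If $\sum_u(Y-Y_u)^2\le\Sigma^2$ everywhere, then $\mathbb P[Y>\mathbb EY+t]\le e^{-t^2/(2\Sigma^2)}$.*

The next lemma is a multivariate form of [RWL26, Lemma B.2].

**Lemma A.4.** *Let $H_j:\mathbb R^s\to\mathbb R$ have first and second partial derivatives bounded by $\Gamma$. Let $E^1,\dots,E^s$ be matrices of norm at most $\sigma$, where $\sigma\ge1$. For any points $a_j$, the matrix with entries $H_j\big(a_j+(E^i_{ju})_{i\le s}\big)-H_j(a_j)$ has norm at most $2s^2\Gamma\sigma^2$.*

*Proof.* The linear Taylor term has norm at most $s\Gamma\sigma$. The remainder is bounded entrywise by $\frac{s\Gamma}2\sum_i(E^i_{ju})^2$. Each matrix $((E^i_{ju})^2)_{j,u}$ has row and column sums at most $\sigma^2$, and hence norm at most $\sigma^2$. ∎

For $h:\{\pm1\}^d\to\mathbb R^m$, let $Dh(x)$ be the matrix with columns $\Delta_uh(x)=h(x^{\oplus u})-h(x)$. We call $h$ *$\sigma$-stable* if $\|Dh(x)\|\le\sigma$ for all $x$.

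A *$\tau$-noise* is a vector $y\in\{\pm1\}^d$ with independent coordinates of mean $e^{-\tau}$. We generate it by placing each coordinate in a *free set* with probability $1-e^{-\tau}$. Then $y$ is uniform on the free set and equal to $1$ elsewhere. Put $P_\tau g(x)=\mathbb E_yg(xy)$.

**Lemma A.5.** *If $g$ is real-valued and $\sigma$-stable, then $\operatorname{Var}_yg(xy)\le\tau\sigma^2$ for every $x$, and*
$$\mathbb P_x\big[|g-P_\tau g|>t\big]\le2\exp\big(-4t^2/(\tau\sigma^2)\big).$$

*Proof.* The variance bound is the Efron–Stein inequality. Put $g_\tau=g-P_\tau g$. The generator of $P_\tau$ is $\frac12\sum_u\Delta_u$, so summation by parts gives, for real $\lambda$,
$$
\frac{d}{d\tau}\mathbb Ee^{\lambda g_\tau}=\frac\lambda4\sum_u\mathbb E\big[\Delta_ue^{\lambda g_\tau}\,(\Delta_ug-\Delta_ug_\tau)\big].
$$
By convexity, $\Delta_ue^{\lambda g_\tau}=\lambda\mu_u\Delta_ug_\tau$ with $0\le\mu_u\le\frac12(e^{\lambda g_\tau(x)}+e^{\lambda g_\tau(x^{\oplus u})})$. Also $\Delta_ug_\tau(\Delta_ug-\Delta_ug_\tau)\le(\Delta_ug)^2/4$. Since $(\Delta_ug)^2$ is invariant under flipping coordinate $u$, the derivative is at most $\frac{\lambda^2\sigma^2}{16}\mathbb Ee^{\lambda g_\tau}$. Thus $\mathbb Ee^{\lambda g_\tau}\le e^{\lambda^2\sigma^2\tau/16}$, and Chernoff's bound applies. ∎

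## B Lower bound proofs

We may take $\Lambda=d^c$ and $B=d^{c\log d}$. The singular value decomposition gives
$$W^{(l)}=A^{(l)}+U^{(l)}V^{(l)\top},\qquad\|A^{(l)}\|\le\Lambda,\qquad\|U^{(l)}\|\le B,$$
where $V^{(l)}$ has at most $r$ columns, which are orthonormal.

**Parameters.** Set
$$\alpha=\frac{\varepsilon}{10},\qquad\beta=\frac{\alpha}{20(L+1)},\qquad s=\Big\lceil\frac{2(C_0+11)}\alpha\Big\rceil,\qquad s_0=s4^s .$$
Let $K=\lfloor\kappa L_*\rfloor$, where the constant $\kappa\in(0,\beta/4]$ is small enough that $\sum_{i\le K}\binom{3L_*}{i}\le d^{\alpha/2}$. Put
$$\sigma=d^{\beta/2},\qquad\eta=d^{-\beta},\qquad\eta'=4^{-K}\eta .$$
Then $4^K\le d^{\beta/2}$ and $\sigma/\eta'\le d^{2\beta}$. The noise parameter always satisfies $\tau\le d^{-\alpha}$. We choose $c\le1$ last, and no implied constant depends on it.

A *bulk network* has weight matrices $A^{(l)}$, and each of its activations is either a shift of the original activation or a constant. The input is $2$-stable. By Lemma A.4, all layers and preactivation vectors of a bulk network are $(2\Lambda)^{O(1)}$-stable, whatever the shifts. We take $c$ small enough that they are $\sigma$-stable.

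### B.1 Networks on a random box

Let $x^0$ be uniform and let $y_1,\dots,y_K$ be $\tau$-noises, all independent. The *box* has corners $x^\omega=x^0\prod_iy_i^{\omega_i}$ for $\omega\in\{0,1\}^K$. Each corner is uniform and independent of $(y_i)_i$. For a real function $g$, expand
$$g(x^\omega)=\sum_{I\subseteq[K]}g_I\prod_{i\in I}\omega_i .$$
The coefficient $g_I$ is the mixed difference at $x^0$ in the directions $I$. It depends only on $x^0$ and $(y_i)_{i\in I}$.

For $\lambda\ge1$, the norm $\|g\|_{(\lambda)}=\sum_I\lambda^{|I|}|g_I|$ is submultiplicative. Let $[g]_\lambda$ denote the same sum without the term $I=\varnothing$. Finally, set
$$J(g)=\bigcup\{I:|g_I|>\eta\},$$
and call $g$ *exceptional* if $|J(g)|>s_0$.

**Lemma B.1** (Few exceptional neurons). *Let $z:\{\pm1\}^d\to\mathbb R^m$ be a fixed $\sigma$-stable map with $m\le d^{C_0}$. The number $\mathcal N$ of its exceptional coordinates satisfies*
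$$\mathbb P[\mathcal N>0]\le d^{-9},\qquad\mathbb P[\mathcal N>d^{9\beta}v]\le2^{-v}\quad\text{for all }v\ge\log d.$$

*Proof.* Call an edge of the box *heavy* for $z_j$ if $z_j$ changes by more than $\eta'$ along it. Suppose that every corner meets fewer than $s$ heavy edges. On each component formed by the other edges, replace $z_j$ by one of its values. This changes $z_j$ by at most $2^K\eta'$, and each coefficient by at most $4^K\eta'=\eta$. By Lemma A.2, the new function depends on at most $s_0$ directions, so $z_j$ is not exceptional. Hence every exceptional coordinate has $s$ heavy edges at some corner.

Fix a corner $x=x^\omega$ and a set $I$ of $s$ directions. Define
$$a_j=\big((z_j(xy_i)-z_j(x))/\eta'\big)_{i\in I}.$$
Let $H_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Put
$$H(a_j)=\prod_{i\in I}H_0(a_{ji}),\qquad Y=Y_{\omega,I}=\big\|(H(a_j))_j\big\| .$$
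Then $\mathcal N\le\sum_{\omega,I}Y_{\omega,I}^2$, and this sum has at most $4^K$ terms.

*The mean.* Suppose that $H(a_j)\ne0$. Then either $|z_j-P_\tau z_j|(x)>\eta'/4$, or all $s$ values $z_j(xy_i)$ differ from $P_\tau z_j(x)$ by more than $\eta'/4$. These values are independent given $x$. By Lemma A.5 and Chebyshev's inequality,
$$
\mathbb P[H(a_j)\ne0]\le2\exp(-d^{\alpha-4\beta}/4)+(16d^{4\beta-\alpha})^s\le d^{-C_0-10}.
$$
Thus $\mathbb EY^2\le d^{-10}$, which proves the first claim.

*Concentration.* View $Y$ as a function of the independent variables $X_u=(x_u,(y_{iu})_{i\in I})$. For each $u$, choose a replacement of $X_u$ that attains the minimum $Y_u$. Let $E^i_{ju}$ be the resulting change in $a_{ji}$.

The replacement affects only coordinate $u$ of the points $x$ and $xy_i$. So $\eta'E^i$ is the difference of $Dz(xy_i)$ and $Dz(x)$, each with some columns set to zero. Hence $\|E^i\|\le2d^{2\beta}$. By Lemma A.4, the matrix $T$ of changes in the values $H(a_j)$ has norm at most some $\Sigma=O(d^{4\beta})$.

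If $Y>0$, let $\nu$ be the unit vector $(H(a_j))_j/Y$. Then $0\le Y-Y_u\le-(T^\top\nu)_u$, so $\sum_u(Y-Y_u)^2\le\Sigma^2$. This also holds when $Y=0$. By Lemma A.3, $Y\le1+2\Sigma\sqrt v$ except with probability $e^{-2v}$. Therefore $\mathcal N\le4^KO(d^{8\beta}v)\le d^{9\beta}v$, except with probability $4^Ke^{-2v}\le2^{-v}$. ∎

**Lemma B.2** (Passing through an activation). *For constants $C\ge1$ and $\theta\in(0,1]$, put $C'=C+s_0+2$ and $\theta'=\theta\beta/(8C)$. Suppose that $z$ is not exceptional, that $[z]_{d^\theta}\le d^C$, and that $|z|\le2^{2\log^2d}$ on the box. Then each activation $\phi$ satisfies $[\phi(z)]_{d^{\theta'}}\le d^{C'}$.*

*Proof.* Put $J=J(z)$ and $\lambda=d^{\theta'}$. Write $z=z'+z''$, where $z'$ collects the terms with $I\subseteq J$. Then $\|z''\|_{(1)}\le2^K\eta\le d^{-3\beta/4}$ and $\|z''\|_{(d^\theta)}\le d^C$. Hölder's inequality gives
$$\|z''\|_{(\lambda)}\le\big(d^{-3\beta/4}\big)^{1-\beta/(8C)}d^{\beta/8}\le d^{-\beta/2}.$$

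Let $t$ be a value of $z'$. It is also a value of $z$, so $|t|\le2^{2\log^2d}$. Apply Lemma A.1 to $w\mapsto(\phi(t+w)-\phi(t))/\Lambda$, with $R=\min(1,c_\phi/2)$ and $b=O(\log^2d)$. For $j\ge1$, the $j$-th Taylor coefficient of $\phi$ at $t$ is at most $e\Lambda\,(O(\log^2d))^j$. Summing the series in the norm $\|\cdot\|_{(\lambda)}$ yields $\|\phi(t+z'')-\phi(t)\|_{(\lambda)}\le\Lambda$. Moreover, $|\phi(t)-\phi(z_\varnothing)|\le\Lambda d^C$.

Now write
$$
\phi(z)-\phi(z_\varnothing)=\sum_{\pi\in\{0,1\}^J}\mathbf 1[\omega_J=\pi]\,\big(\phi(z'(\pi)+z'')-\phi(z_\varnothing)\big).
$$
Each indicator has norm at most $(2\lambda)^{s_0}$. So the sum has norm at most $(4\lambda)^{s_0}\cdot2\Lambda d^C\le d^{C'}$. ∎

Set $(C_1,\theta_1)=(s,1)$. Define $(C_{l+1},\theta_{l+1})$ by applying Lemma B.2 to the pair $(C_l+C_0+1,\theta_l)$. Call a vector-valued map $h$ *$l$-flat* if $[h_j]_{d^{\theta_l}}\le d^{C_l}$ for every $j$. Put
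$$c_1=\kappa\theta_{L+1}/2,\qquad\zeta=2^{-c_1\log^2d},$$
and require $c\le c_1/(2L)$. We record two consequences.

**(F1)** *The input is $1$-flat with probability at least $1-d^{-9}$.*

Indeed, $x^\omega_u=x^0_u\prod_{i:y_{iu}=-1}(1-2\omega_i)$. Except with probability $d(K\tau)^s\le d^{-9}$, each such product has fewer than $s$ factors. Its $\|\cdot\|_{(d)}$-norm is then at most $(1+2d)^{s-1}\le d^s$.

**(F2)** *Let $h$ be $l$-flat, with $l\le L+1$ and at most $d^{C_0}$ coordinates. Let $g=\langle v,h\rangle+\mathrm{const}$, where $\|v\|\le\Lambda$. Then:*

- *$[g]_{d^{\theta_l}}\le d^{C_l+C_0+1}$;*
- *$|g_{[K]}|\le\zeta$;*
- *$|g_I|>\eta$ implies $|I|\le s_1$, for a constant $s_1$.*

The first bound is the triangle inequality. The others follow from $|g_I|\le d^{C_l+C_0+1-\theta_l|I|}$ for $I\ne\varnothing$.

### B.2 Simulating the network

**Lemma B.3** (Simulation). *There is a $K$-party protocol on $y_1,\dots,y_K$, with $x^0$ public, that uses at most $d^{\rho+\alpha/2}$ bits. With probability at least $1-1/d$, its output is within $1/d$ of $f(x)$, where $x=x^0y_1\cdots y_K$.*

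*Proof.* To *evaluate* a commonly known function $g$, assign each $I\subsetneq[K]$ to the first player outside $I$. Each player announces the sum of the assigned coefficients $g_I$, rounded to a multiple of $\zeta$ and truncated at $\pm2^{2\log^2d}$. This costs $O(\log^3d)$ bits. If $|g_{[K]}|\le\zeta$ and nothing is truncated, the announcements add up to $g(x)\pm(K+1)\zeta$.

*The protocol.* The players build a bulk network with layers $h^{(1)},\dots,h^{(L+1)}$, where $h^{(1)}$ is the identity. Stage $l\in[L]$ has three steps.

1. Evaluate the coordinates of $V^{(l)\top}h^{(l)}$, obtaining a vector $\tilde p$. Define the map $z=A^{(l)}h^{(l)}+U^{(l)}\tilde p$, in which $\tilde p$ is held constant.
2. Each player $i$ lists those $j$ for which $\bigcup\{I:i\notin I,\ |(z_j)_I|>\eta\}$ has more than $s_0$ elements.
3. For each listed $j$, evaluate $z_j$, obtaining $\tilde z_j$, and let $h^{(l+1)}_j$ be the constant $\phi_{l,j}(\tilde z_j)$. For every other $j$, let $h^{(l+1)}_j=\phi_{l,j}\circ z_j$.

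Finally, they evaluate $\langle a,h^{(L+1)}\rangle$ and output the result. Put $b_l=d^{\rho+10\beta l}$. If the transcript would exceed $b_l$ bits during stage $l$, they abort and output $0$. The total cost is at most $b_{L+1}=d^{\rho+\alpha/2}$.

*Aborting is unlikely.* As a function on $\{\pm1\}^d$, the map $A^{(l)}h^{(l)}$ is determined by the transcript before stage $l$. It therefore belongs to a list of at most $2^{b_{l-1}+1}$ maps, all $\sigma$-stable, that does not depend on the box. Apply Lemma B.1 to each of them with $v=b_{l-1}+1+9\log d$. Except with probability $d^{-9}$, each has at most $d^{9\beta}v$ exceptional coordinates.

Adding a constant does not affect whether a coordinate is exceptional, and every listed coordinate is exceptional. So stage $l$ costs $O(\log^3d)(r+d^{9\beta}v)\le b_l-b_{l-1}$ bits.

*Correctness.* Suppose that the input is $1$-flat and the protocol does not abort. This has probability at least $1-(L+1)d^{-9}$. We show by induction that $h^{(l)}$ is $l$-flat and that
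$$e_l:=\|h^{(l)}(x)-x^{(l)}(x)\|\le B^{l-1}d^{O(1)}\zeta .$$
The case $l=1$ is immediate.

All activations and preactivations of the original network are at most $B^Ld^{O(1)}\le2^{\log^2d}$ in modulus. By (F2), the nonconstant coefficients of each function evaluated in stage $l$ have total modulus $d^{O(1)}$. Together with the bound on $e_l$, this shows that step 1 involves no truncation. It follows that
$$
\|z(x)-W^{(l)}x^{(l)}(x)\|\le Be_l+Bd^{O(1)}\zeta\le1 .
$$
Hence $|z_j|\le2^{2\log^2d}$ on the box, and step 3 involves no truncation either. This gives $e_{l+1}\le\Lambda B(e_l+d^{O(1)}\zeta)$, as required.

Next suppose that $z_j$ is exceptional. By (F2), some family of sets $I$ with $|(z_j)_I|>\eta$ has a union of size in $(s_0,s_0+s_1]$. Since $s_0+s_1<K$, some player lies outside this union and lists $j$. So Lemma B.2 applies to every unlisted coordinate. The listed coordinates are constant, and therefore $h^{(l+1)}$ is $(l+1)$-flat.

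The final evaluation is accurate for the same reasons. The total error is at most $B^Ld^{O(1)}\zeta\le1/d$, because $cL\le c_1/2$. ∎

### B.3 The correlation bound for protocols

*Proof of Lemma 2.2.* A *cylinder intersection* is a product $\varphi=\prod_{i\le K}\varphi_i$, where $\varphi_i$ takes values in $\{0,1\}$ and does not depend on $y_i$. We claim that for all complex $\delta_j$ with $|\delta_j|\le3^{-K}$,
$$
\Big|\mathbb E\Big[\varphi\prod_{j=1}^n\Big(1+\delta_j\prod_{i\le K}\xi_{ij}\Big)\Big]\Big|\le1. \tag{1}
$$

For $K=1$, the function $\varphi$ is constant and the product has mean $1$. For $K>1$, put $w_j=\prod_{i<K}\xi_{ij}$. Let $y_K'$ be an independent copy of $y_K$, with sign vector $\xi'_K$. By Cauchy–Schwarz over $y_{<K}$, the square of the left side of (1) is at most
$$
\mathbb E_{y_K,y_K'}\mathbb E_{y_{<K}}\Big[\varphi'\prod_j(1+\delta_jw_j\xi_{Kj})(1+\bar\delta_jw_j\xi'_{Kj})\Big],
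$$
where $\varphi'=\prod_{i<K}\varphi_i(y_{<K},y_K)\varphi_i(y_{<K},y_K')$. For fixed $y_K,y_K'$, this is a cylinder intersection in $y_{<K}$. The $j$-th factor equals $\mu_j(1+\delta_j'w_j)$, where
$$
\mu_j=1+|\delta_j|^2\xi_{Kj}\xi'_{Kj}>0,\qquad\delta_j'=\frac{\delta_j\xi_{Kj}+\bar\delta_j\xi'_{Kj}}{\mu_j},\qquad|\delta_j'|\le3|\delta_j| .
$$
By induction, the inner expectation has modulus at most $\prod_j\mu_j$. This product has mean $1$, which proves (1).

Now let $\psi(\delta)=\mathbb E[\Pi\prod_j(1+\delta Z_j)]$. The protocol has at most $2^b$ transcripts, and the indicator of each is a cylinder intersection. So $|\psi|\le2^b$ on the disc $|\delta|\le3^{-K}$. For real $\delta$ in this disc, the product is a probability density, so $|\psi(\delta)|\le1$. Lemma A.1 now bounds $\psi'(0)=\mathbb E[\Pi\sum_jZ_j]$. ∎

Let $M=L_*^2$, and write $\bar g$ for a real function $g$ clipped to $[-M,M]$.

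**Corollary B.4.** *If $2^k\ge d^{2\alpha}$ and $n_k\ge d^{2\rho+2\alpha}$, then $|\mathbb E[\bar fG_k]|\le d^{-\Omega(1)}$.*

*Proof.* Take $\tau=d^{-\alpha}$. Except with probability $dKe^{-d^\alpha}$, the free set of each $y_i$ meets every block of $\mathcal P_k$. Condition on such free sets and on $x^0$. The vectors $\xi_i=(\chi_S(y_i))_{S\in\mathcal P_k}$ are then independent and uniform.

Apply Lemma 2.2, with $\epsilon_S=\chi_S(x^0)$, to the clipped output of the protocol in Lemma B.3. Bounding the failure events by Cauchy–Schwarz gives
$$|\mathbb E[\bar fG_k]|\le2eM3^Kd^{\rho+\alpha/2}n_k^{-1/2}+O(Md^{-1/2})=d^{-\Omega(1)}.\qquad∎$$

### B.4 Outliers in one layer

**Lemma B.5.** *Suppose that no layer other than $l$ has outliers. If $2^k\ge d^{\rho+2\alpha}$ and $n_k\ge d^{\rho+2\alpha}$, then $|\mathbb E[\bar fG_k]|\le d^{-\Omega(1)}$.*

*Proof.* Let $p(x)=V^{(l)\top}x^{(l)}(x)$, which has norm at most $d^{O(1)}$. For a fixed vector $p$, let $f_p$ be the bulk network obtained by using $A^{(l)}x^{(l)}+U^{(l)}p$ as the $l$-th preactivation. Then $f(x)=f_{p(x)}(x)$, each $f_p$ is $\sigma$-stable, and
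$$|f_p-f_{p'}|\le B\Lambda^{2L}\|p-p'\| .\tag{2}$$
Take $\tau=d^{-\rho-\alpha}$, and use a box with $Q=3L_*$ directions $y_1,\dots,y_Q$. Let $y_0$ be one more independent $\tau$-noise, and put $x'=x^0y_0$.

*Step 1: the projections have a short description.* The box has at most $3^Q\le d^5$ faces of dimension $K$, each distributed as the box of Section B.1. Apply (F1) and the first bound of Lemma B.1 to each face. With probability $1-O(d^{-4})$, on every face the input is $1$-flat and no preactivation before layer $l$ is exceptional.

On this event, Lemma B.2 and (F2) show that every $K$-fold mixed difference of every coordinate of $p$ is at most $\zeta$. A coefficient of degree at least $K$ is a signed sum of at most $2^Q$ such differences. Delete these coefficients and round the others to multiples of $\zeta$. We obtain a vector-valued polynomial $\tilde p(\omega)$ with
$$\|\tilde p(\omega)-p(x^\omega)\|\le d^{O(1)}\zeta\quad\text{for all }\omega .$$
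It belongs to a deterministic list $\mathcal T$ with $\log|\mathcal T|\le rd^{\alpha/2}\,O(\log^2d)\le d^{\rho+\alpha}$. Off the event, let $\tilde p$ be any element of $\mathcal T$.

*Step 2: the bulk can be evaluated at $x'$.* Fix $\omega$. Then $x'=x^\omega y$, where $y$ is a $\tau'$-noise independent of $x^\omega$ and $\tau'\le(Q+1)\tau$. Let $\hat p(x)$ be $p(x)$ rounded coordinatewise to multiples of $\zeta$. It takes at most $2^{O(r\log^2d)}$ values.

Put $t=d^{-\alpha/4}$. We have
$$t^2/(\tau'\sigma^2)\ge d^{\rho+\alpha/2-\beta}/(Q+1)\gg d^\rho\log^2d .$$
By Lemma A.5 and a union bound, with probability at least $1-1/d$ we have $|f_{p}-P_{\tau'}f_{p}|(x^\omega)\le t$ for all $p$ in the range of $\hat p$.

Conditionally on $x^\omega$, the vector $\hat p(x^\omega)$ is fixed. The variance bound in Lemma A.5 shows that $f_{\hat p(x^\omega)}(x')$ is within $t$ of its conditional mean, except with probability $d^{-\Omega(1)}$. Combining these facts with (2), we get
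$$|f(x^\omega)-f_{\tilde p(\omega)}(x')|\le3t$$
with probability $1-d^{-\Omega(1)}$. Each $x^\omega$ is uniform, so averaging over $\omega$ and using Cauchy–Schwarz gives
$$
|\mathbb E[\bar fG_k]|\le\mathbb E\max_{q\in\mathcal T}\Big|\mathbb E_\omega\big[\bar f_{q(\omega)}(x')\,G_k(x^\omega)\big]\Big|+d^{-\Omega(1)}. \tag{3}
$$

*Step 3: the level has no short description.* Except with probability $O(1/d)$, the free sets of $y_0,\dots,y_Q$ meet every block, and the vectors $(\chi_S(y_i))_{i\in[Q]}$ are distinct for distinct $S\in\mathcal P_k$. Here we use $n_k^22^{-Q}\le1/d$. The complementary event contributes $O(Md^{-1/2})$ to (3).

On the good event, condition on the free sets, on $y_1,\dots,y_Q$, and on $x'$. Since $x'$ is independent of all the noises and their free sets, the signs $\chi_S(x^0)=\chi_S(x')\chi_S(y_0)$ remain independent and uniform. Moreover,
$$G_k(x^\omega)=n_k^{-1/2}\sum_{S\in\mathcal P_k}\chi_S(x^0)\prod_{i=1}^Q\chi_S(y_i)^{\omega_i},$$
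and the products are distinct characters of $\{0,1\}^Q$.

Fix $q\in\mathcal T$. The inner expectation in (3) is a linear combination of the signs $\chi_S(x^0)$. By Bessel's inequality, its squared coefficients sum to at most $M^2/n_k$. The subgaussian maximal inequality therefore bounds the expected maximum by
$$M\sqrt{2\ln(2|\mathcal T|)/n_k}=O(Md^{-\alpha/2}).\qquad∎$$

### B.5 Proof of Theorem 2.1

Each level satisfies $\mathbb EG_k^4\le3$, so $\mathbb Ef_*^4\le3L_*^2$. Hence $\|f_*-\bar f_*\|_{L^2}^2\le\mathbb Ef_*^4/M^2=o(1)$. Clipping is a contraction, so
$$\|f-f_*\|_{L^2}\ge\|\bar f-\bar f_*\|_{L^2}\ge\|\bar f-f_*\|_{L^2}-o(1).$$
By Bessel's inequality,
$$\|\bar f-f_*\|_{L^2}^2\ge\sum_{k=1}^{L_*}\big(L_*^{-1/2}-\mathbb E[\bar fG_k]\big)^2 .$$
Every level with $|\mathbb E[\bar fG_k]|\le d^{-\Omega(1)}$ contributes at least $(1-o(1))/L_*$.

Corollary B.4 covers the levels with $k/L_*\in[2\alpha,\,1-2\rho-2\alpha]$. Their total contribution is at least $1-2\rho-4\alpha-o(1)$, which proves (a).

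In case (b), Lemma B.5 also covers $k/L_*\in[\rho+2\alpha,\,1-\rho-2\alpha]$. Since $\rho\le1-2\rho$, the two intervals cover $[0,1-\rho]$ up to a set of length at most $8\alpha<\varepsilon$. This proves (b). ∎

## C Upper bound proofs

For $S\subseteq[d]$, put $w_S(x)=\sum_{u\in S}(1-x_u)/2$. This is an integer in $[0,d]$, and $\chi_S=(-1)^{w_S}=\cos(\pi w_S)$.

*Proof of Theorem 3.1(a).* Let $j=\lfloor\log(r+1)\rfloor$. The top $j$ levels contain $2^j-1\le r$ blocks. Use one neuron $\cos(\pi w_S)$ for each of them, with readout weight $\hat f_*(S)$. Then $\|a\|\le1$, and the weight matrix has rank at most $r$. Rows from the same level have disjoint supports, so its squared norm is at most $(\pi/2)^2\sum_k2^k\le9d$. The squared error is exactly $1-j/L_*$. ∎

*Proof of Theorem 3.1(b).* Sums over $S$ range over the Fourier support of $f_*$. Let $D=5\log N$, so that $2^D=N^5$.

*Rounding.* Let $n_S$ be an integer nearest to $N^3\hat f_*(S)/(2\pi)$, and put $\vartheta=2\pi N^{-5}\sum_Sn_S\chi_S$. Then $|N^2\vartheta-f_*|\le\pi N^{-2}$. Since $|f_*|\le\sqrt N$, we have $|\vartheta|\le2N^{-3/2}$. Therefore
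$$|N^2\sin\vartheta-f_*|\le\pi N^{-2}+N^2|\vartheta|^3/6\le4N^{-2}. \tag{4}$$

*Reducing the degree.* Define $q(w)=\sum_{i<D}(-2)^i\binom wi$. By the binomial theorem, $q(w)\equiv(-1)^w\pmod{2^D}$ for every integer $w\ge0$. Hence
$$\vartheta\equiv2\pi N^{-5}\sum_Sn_S\,q(w_S)\pmod{2\pi}. \tag{5}$$

*Low-frequency approximation.* Let $\Psi(v)=q(N^3\arcsin v)$. On the open unit disc, $|\arcsin v|\le\pi/2$, so $|\Psi|\le D(\pi N^3+2D)^D\le N^{4D}$. Each Taylor coefficient of $\Psi$ is thus at most $N^{4D}$ in modulus.

For $w\in[0,d]$ and $v=\sin(w/N^3)$, we have $\Psi(v)=q(w)$ and $|v|\le N^{-2}$. Truncating the Taylor series after degree $3D$ therefore costs at most $N^{-2D}$. The truncation is a real trigonometric polynomial
$$\tilde q(w)=\sum_{i=0}^{3D}\gamma_i\cos(iw/N^3+\theta_i),\qquad|\gamma_i|\le2(3D+1)N^{4D}.$$

*The network.* The first layer has one neuron $\cos(iw_S/N^3+\theta_i)$ for each $S$ and each $0\le i\le3D$. Its weight matrix has at most $(3D+1)N^2$ entries, each at most $3D/N^3$ in modulus. So $\|W^{(1)}\|_F\le1$.

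The second layer consists of $N^4$ identical sine neurons. Each assigns weight $2\pi N^{-5}n_S\gamma_i$ to neuron $(S,i)$. Thus $W^{(2)}$ has rank at most one and norm $N^{O(D)}$. Every readout weight equals $N^{-2}$, so $\|a\|=1$. The output is
$$f=N^2\sin\Big(2\pi N^{-5}\sum_Sn_S\,\tilde q(w_S)\Big).$$
Since $\sum_S|n_S|\le N^4$, equation (5) gives $|f-N^2\sin\vartheta|\le2\pi N^{1-2D}$. Together with (4), this proves $\|f-f_*\|_{L^\infty}\le1/N$. ∎
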